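# Convergence Rate of Domain Decomposition Methods for the Rudin–Osher–Fatemi Model with Vanishing or Zero Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study domain decomposition methods (DDMs) for the isotropic Rudin–Osher–Fatemi (ROF) model when the overlap $\delta$ is removed. We work in function space, on a box in $\mathbb R^d$ with a Cartesian partition and exact subdomain solves. We first show that the algorithms of Chang, Tai, Wang, and Yang, started from zero, need of the order of $1/\delta$ iterations to reach a small fixed tolerance. This holds for every $L^2$ image whose solution is not obtained by denoising the cells separately. For a variant of their parallel algorithm that stores the local dual fields, we identify the limit $\delta\to0$ as a gradient flow for the interface flux. We then construct a nonoverlapping method for bounded images, with a Robin parameter that adjusts itself at each interface point. After $n$ sweeps, its $L^1$ error and its ROF energy error are $O(n^{-1}\log^3n)$. In the worst case over partitions, these bounds are optimal up to logarithms among methods that communicate between neighboring cells. For almost every position of the interfaces, the energy error is $O(n^{-3/2}\log^{9/2}n)$.

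**Key words.** Rudin–Osher–Fatemi model, vanishing overlap, nonoverlapping domain decomposition, gradient flow, Robin transmission condition, convergence rate

**AMS subject classifications.** 65M55, 65N55, 68U10, 49M27

## 1. Introduction

Given an image $g\in L^2(\Omega)$ and a weight $\lambda>0$, the ROF model [23] defines the restored image $u^*$ as the solution of

$$\min_{u\in BV(\Omega)\cap L^2(\Omega)}\Big\{J(u):=\lambda|Du|(\Omega)+\tfrac12\|u-g\|^2\Big\}.\tag{1.1}$$

Here $|Du|$ is the isotropic total variation measure and $\|\cdot\|$ is the norm of $L^2(\Omega)$. The dual problem (cf. [7, 9]) is

$$\min_{p\in K}\big\{D(p):=\|g-\lambda\operatorname{div}p\|^2\big\},\qquad K:=\{p\in H_0(\operatorname{div};\Omega):|p|\le1\},\tag{1.2}$$

and $u^*=g-\lambda\operatorname{div}p^*$ for every minimizer $p^*$.

The DDMs proposed for this model fall into three groups.

- *Primal methods.* Subspace corrections can be applied directly to (1.1) [11], but they may fail to reach the minimizer [16]. A convergent augmented Lagrangian decomposition is given in [21].
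- *Overlapping dual methods.* Chang, Tai, Wang, and Yang [9] split $K$ by a partition of unity and proved $\|u^n-u^*\|\le Cn^{-1/2}$ in function space. Related methods are analyzed in [13, 15], and an initial linear phase is established for a discrete method in [22].
- *Nonoverlapping dual methods.* These were introduced in [14] and developed in [16, 17, 18]. With acceleration, their dual energy error is $O(n^{-2})$ [17, 18]; see also [8]. The results concern a fixed grid, where the pixel width plays the role of an overlap.

Remark 3.1 of [9] points out that the constant $C$ blows up as the overlap $\delta$ tends to zero, so that the analysis says nothing about the nonoverlapping case. The obstruction is real. Fields in $H_0(\operatorname{div})$ of disjoint cells cannot change the flux between those cells. We know of no nonoverlapping method with a proved rate for the continuous problem (1.1).

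This paper determines the time scale of the algorithms of [9] as $\delta\to0$ and computes the limit dynamics for a variant of them. It then shows that the overlap can be dispensed with. For bounded images, the new method has $L^1$ error $n^{-1}$, up to logarithms, on every Cartesian partition. On almost every such partition its $L^2$ error is $n^{-3/4}$, up to logarithms, which improves the exponent of [9] without using any overlap.

The main difficulty is that $J$ is strongly convex in $L^2(\Omega)$ but not in the interface values, whose natural space is $L^1$. We therefore build an iteration whose error is controlled by an $L^1$ distance on the interface. It is based on the Robin method of Lions [19] in Douglas–Rachford form [20], with the usual estimate for averaged iterates [12]. The pointwise doubling rule is modeled on parameter-free online learning [25]. Rates of order $1/n$ for finite-dimensional $\ell^1$–$\ell^\infty$ games were obtained by other means in [24]. The outer loop resembles recursive regularization [1] and produces a point of the kind given by Ekeland's principle [10]. The $L^1$ estimate uses the truncation argument behind the $L^1$ contraction property of total variation problems [3].

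Section 2 presents the algorithms. Section 3 states and proves the convergence results. Section 4 gives a lower bound, and section 5 concludes.

## 2. Domain decomposition algorithms

### 2.1. A general setup

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be an open box. Finitely many hyperplanes parallel to its sides cut it into at least two open cells $Q_i$, whose shortest side is $H$. Put
$$\Gamma_i=\partial Q_i\cap\Omega,\qquad \Gamma=\bigcup_i\Gamma_i,$$
and let $|\Gamma|$ be the $(d-1)$-dimensional measure of $\Gamma$. A *face* is the common side of two cells. It is oriented by a coordinate vector $\nu$, pointing from the cell labeled $-$ to the cell labeled $+$.

We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$ and of its Cartesian powers. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\Gamma$ for the inner product and norm of $L^2(\Gamma)$, and $\|\cdot\|_{1,\Gamma}$ for the norm of $L^1(\Gamma)$. Also, $|p|_*:=\lambda\|\operatorname{div}p\|$. Standard facts about $BV$ functions are taken from [2].

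A *test function* is a smooth function $\chi$ with compact support in the relative interior of one face. Let $s$ be the signed distance to the plane of that face. We extend $\chi$ to $\tilde\chi\in C_c^\infty(\Omega)$ by multiplying it by a smooth function of $s$ that equals $1$ for $|s|\le H/4$ and $0$ for $|s|\ge H/2$. A bounded field $p\in H(\operatorname{div};\Omega)$ has a flux $\gamma p=p\cdot\nu$ on $\Gamma$, with $|\gamma p|\le\|p\|_\infty$ [4], determined by

$$\langle\gamma p,\chi\rangle=\int_{s<0}\operatorname{div}(\tilde\chi p)=-\int_{s>0}\operatorname{div}(\tilde\chi p).\tag{2.1}$$

Define the interface energy

$$F(\phi):=\inf\{\tfrac12D(p):p\in K,\ \gamma p=\phi\},\qquad\phi\in L^2(\Gamma).\tag{2.2}$$

Suppose that $p_k\in K$, that $D(p_k)$ is bounded, and that $\gamma p_k\rightharpoonup\phi$. Then a subsequence converges weakly in $H(\operatorname{div};\Omega)$ to some $p\in K$, and $\gamma p=\phi$ by (2.1). Hence

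$$F(\phi)\le\liminf_k\tfrac12D(p_k).\tag{2.3}$$

It follows that $F$ is convex and lower semicontinuous, and that the infimum is attained when it is finite. The function $U(\phi):=g-\lambda\operatorname{div}p$ is the same for all minimizers $p$ of (2.2). In particular, $U(0)$ is the image obtained by denoising each cell separately.

### 2.2. Overlapping DDMs

Let $0<\delta\le H/2$. In each coordinate direction, take the piecewise linear partition of unity with slopes $\pm1/\delta$ on the intervals of length $\delta$ centered at the cuts. Form the tensor products, and add those whose cells have the same parity in every direction. This gives $\theta_1,\dots,\theta_{M_c}$ with $M_c\le2^d$ and $\sum_j\theta_j=1$. As in [9], set
$$K_j=\{p\in H_0(\operatorname{div};\Omega):|p|\le\theta_j\}.$$

For a fixed test function $\chi$ and small $\delta$, only two of the $\theta_j$ are nonzero on $\operatorname{supp}\tilde\chi$. We call them $\theta_\pm$. They equal $\frac12\pm s/\delta$ on the strip $|s|<\delta/2$.

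The following algorithms start from $p^0=0$ and set $u^n=g-\lambda\operatorname{div}p^n$. Any minimizers of the subproblems may be selected.

**Algorithm I** (parallel [9]). Choose $\alpha\in(0,1/M_c]$. For $n=0,1,\dots$, put $q_j^n=\theta_jp^n$ and compute

$$e_j^n\in\mathop{\arg\min}_{e\in K_j-q_j^n}D(p^n+e),\qquad p^{n+1}=p^n+\alpha\sum_je_j^n.\tag{2.4}$$

**Algorithm II** (successive [9]). Choose $\alpha\in(0,1]$. Proceed as in Algorithm I, but minimize $D(p^n+\alpha\sum_{i<j}e_i^n+e)$ in the $j$th subproblem.

**Algorithm I′** (parallel, with stored local fields). Proceed as in Algorithm I, but use $q_j^0=0$ and $q_j^{n+1}=q_j^n+\alpha e_j^n$.

In all three cases, $q_j^n\in K_j$ and $p^n=\sum_jq_j^n\in K$. Algorithm I′ is a Dykstra-type iteration of the kind used in [8, 15, 16].

### 2.3. A nonoverlapping DDM

Here $g$ is bounded. After adding a constant, we assume $0\le g\le\omega$ with $\omega>0$. Truncation then gives $0\le u^*\le\omega$.

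Let $u_i$ denote the trace of $u|_{Q_i}$ on $\Gamma_i$. For $w\in L^1(\Gamma_i)$, define

$$J_i(u,w)=\lambda|Du|(Q_i)+\frac12\int_{Q_i}(u-g)^2+\lambda\int_{\Gamma_i}|u_i-w|,\qquad\Phi_i(w)=\min_uJ_i(u,w).\tag{2.5}$$

The minimizer exists and is unique. Indeed, extend $u$ outside $Q_i$ by a fixed $W^{1,1}$ function with trace $w$. Up to a constant, the first and third terms are $\lambda$ times the total variation of this extension in $\Omega$, so their sum is lower semicontinuous. The functional $\Phi_i$ is convex and $\lambda$-Lipschitz on $L^1(\Gamma_i)$.

For $v\in L^1(\Gamma)$, put
$$\mathcal J(u,v)=\sum_iJ_i(u,v),\qquad \Phi(v)=\sum_i\Phi_i(v),$$
and let $u[v]$ be the image assembled from the minimizers in (2.5). Let $\mathcal V$ be the set of measurable functions $v:\Gamma\to[0,\omega]$. Truncating $u$ and $v$ to $[0,\omega]$ does not increase $\mathcal J$. Thus truncation does not increase $\Phi$, and $0\le u[v]\le\omega$ for $v\in\mathcal V$.

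The triangle inequality on $\Gamma$ and the strong convexity of $J$ give

$$\mathcal J(u,v)\ge J(u)\ge J(u^*)+\tfrac12\|u-u^*\|^2.\tag{2.6}$$

For $v^*:=u^*_+\in\mathcal V$, we have $\Phi(v^*)=\mathcal J(u^*,v^*)=J(u^*)$.

In the next algorithm, each cell stores a function $z_i$ on $\Gamma_i$. At almost every point of $\Gamma$ there are two such values, denoted by $z_\pm$. We write $\operatorname{shrink}(r,c)=\operatorname{sign}(r)\max(|r|-c,0)$.

**Algorithm III** (nonoverlapping, with adaptive Robin parameter).

1. Choose integers $S,m\ge1$. Set $\varepsilon=10(S+3)\lambda/m$ and $v^0=0$.
2. For $\ell=0,\dots,S-1$:

   (i) Set $\mu=(3\ell+2)\varepsilon$, $\tau\equiv\tau_0:=2^{-S}\omega/\lambda$ on $\Gamma$, and $z_i=0$.

   (ii) For $k=1,\dots,m$, perform the following *sweep*:
   $$x^k=\operatorname{shrink}\Big(\frac{z_++z_-}2,\frac{\mu\tau}2\Big),\qquad \xi_i=v^\ell+2x^k-z_i,\tag{2.7}$$
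   $$w_i^k=\mathop{\arg\min}_{w\in L^2(\Gamma_i)}\Big\{\Phi_i(w)+\int_{\Gamma_i}\frac{(w-\xi_i)^2}{2\tau}\Big\}\quad\text{for all }i\text{ in parallel},\tag{2.8}$$
   $$z_i\leftarrow z_i+w_i^k-v^\ell-x^k.\tag{2.9}$$
   Then, at each point where $\max(|z_+|,|z_-|)>4\lambda\tau$, *reset*: put $z_\pm=0$ and double $\tau$.

   (iii) Let $v^{\ell+1}$ be the truncation of $v^\ell+\frac1m\sum_kx^k$ to $[0,\omega]$.
3. Output $u=u[v^S]$.

The algorithm uses $n=Sm$ sweeps and one final solve on each cell. Neighboring cells exchange only functions on their common face.

*Remark 2.1.* By convex duality, (2.8) is the dual ROF problem on $Q_i$ with a Robin term. One minimizes
$$\int_{Q_i}(g-\lambda\operatorname{div}p)^2+\int_{\Gamma_i}\big(2\lambda\xi_i\,p\cdot\mathbf n+\lambda^2\tau(p\cdot\mathbf n)^2\big)$$
over $|p|\le1$ with $p\cdot\mathbf n=0$ on $\partial\Omega$, and sets $w_i^k=\xi_i+\lambda\tau\,p\cdot\mathbf n$. Here $\mathbf n$ is the outer normal of $Q_i$. This form is not used in the proofs.

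## 3. Analysis of the convergence rate

### 3.1. Main results

In the first two theorems, $g\in L^2(\Omega)$, $\lambda$, $\alpha$, and the cells are fixed.

**Theorem 3.1.** *For Algorithms I and II,*

$$\|u^n-u^*\|^2\le\frac{C(d,\alpha)}n\Big(\|g\|^2+\frac{\lambda^2|\Gamma|}\delta\Big).\tag{3.1}$$

*If $\delta\to0$ and $n=n(\delta)$ satisfies $n\delta\to0$, then*

$$\liminf\|u^n-u^*\|\ge\|U(0)\|-\|u^*\|.\tag{3.2}$$

*The right-hand side of (3.2) is positive unless $U(0)=u^*$.*

Thus any fixed tolerance below this number takes between $c/\delta$ and $C/\delta$ iterations for small $\delta$. The next result describes the dynamics of Algorithm I′ on that scale. By [6, Theorem 3.6], the problem

$$-\lambda^2\phi'(t)\in\partial F(\phi(t))\quad\text{for a.e. }t>0,\qquad\phi(0)=0,\tag{3.3}$$

has a unique solution belonging to $H^1(0,T;L^2(\Gamma))$ for all $T$, and $F(\phi(t))$ is continuous and nonincreasing.

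**Theorem 3.2.** *For Algorithm I′, let $\delta\to0$ and $\alpha n\delta/2\to t\in(0,\infty)$. Then $\gamma p^n\rightharpoonup\phi(t)$ in $L^2(\Gamma)$, and $u^n\to U(\phi(t))$ strongly in $L^2(\Omega)$.*

The overlap therefore acts as a time step for the flux. In Algorithm III, the step is instead the free function $\tau$.

**Theorem 3.3.** *Let $0\le g\le\omega$, and let $u$ be the output of Algorithm III after $n=Sm$ sweeps. Set*
$$\beta=\frac{30S^2(S+3)}n,\qquad\eta=5\cdot2^{-S}\lambda\omega|\Gamma|.$$
*Then*

$$\|u-u^*\|_{L^1(\Omega)}\le\beta\lambda|\Gamma|+\sqrt{2\eta|\Omega|},\tag{3.4}$$

$$\tfrac12\|u-u^*\|^2\le J(u)-J(u^*)\le\beta\lambda\omega|\Gamma|+\eta.\tag{3.5}$$

*Suppose also that $\beta\le1/(4d)$. Then, for every $\rho\in(0,H]$ and $\Gamma_\rho:=\{x\in\Omega:\operatorname{dist}(x,\Gamma)<\rho\}$,*

$$J(u)-J(u^*)\le12d\,\beta\lambda\,|Du^*|(\Gamma_\rho)+64d^2\beta^2(2\lambda+\omega\rho)^2\frac{|\Gamma|}\rho+4\eta.\tag{3.6}$$

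**Corollary 3.4.** *Let $0\le g\le\omega$, $m\ge2$, and $S=\lceil4\log_2m\rceil$. On every Cartesian partition, the $L^1$ error and the energy error are $O(n^{-1}\log^3n)$. Moreover, there is a Lebesgue null set of real numbers, depending on $g$, $\lambda$, and $\Omega$, such that*
$$J(u)-J(u^*)=O(n^{-3/2}\log^{9/2}n),\qquad\|u-u^*\|=O(n^{-3/4}\log^{9/4}n)$$
*whenever the coordinates of the cuts avoid this set. The constants depend on the data and the partition.*

*Remark 3.1.* The width $\rho$ in (3.6) plays the role of an overlap, but the algorithm does not use it, so it can be optimized afterward. Up to logarithms, the second term has the order $|\Gamma|/(\rho n^2)$ that acceleration in the manner of [8] gives with a true overlap $\rho$. If $|Du^*|$ vanishes near $\Gamma$, the energy error is $O(n^{-2}\log^6n)$.

### 3.2. Useful lemmas

For the overlapping algorithms, let $r_j^n$ be the argument of $D$ at the solution of the $j$th subproblem. Define

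$$\Delta_j^n:=D(r_j^n-e_j^n)-D(r_j^n)=-D'(r_j^n)e_j^n+|e_j^n|_*^2.\tag{3.7}$$

Both terms on the right are nonnegative, the first because $e=0$ is feasible. As in [9], convexity and the restrictions on $\alpha$ give

$$D(p^n)-D(p^{n+1})\ge\alpha\sum_j\Delta_j^n\ge\alpha\sum_j|e_j^n|_*^2.\tag{3.8}$$

**Lemma 3.5.** *Let $\chi$ be a test function. For Algorithms I, II, and I′, all small $\delta$, and $n'\ge n$,*
$$|\langle\gamma p^{n'}-\gamma p^n,\chi\rangle|\le C(r+\sqrt r),\qquad r=\alpha(n'-n)\delta,$$
*where $C$ does not depend on $\delta$, $n$, or $n'$.*

*Proof.* Only the corrections $e_\pm^k$ contribute, and $|e_\pm^k|\le2\theta_\pm$. On $\operatorname{supp}\tilde\chi$, the field $e_-^k$ vanishes for $s>\delta/2$. By (2.1),
$$|\langle\gamma e_-^k,\chi\rangle|=\Big|\int_{0<s<\delta/2}\operatorname{div}(\tilde\chi e_-^k)\Big|\le C\big(\delta+\sqrt\delta\,|e_-^k|_*\big).$$
The same bound holds for $e_+^k$. Sum over $n\le k<n'$, apply the Cauchy–Schwarz inequality, and use $\alpha\sum_{k,j}|e_j^k|_*^2\le\|g\|^2$ from (3.8). ∎

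For Algorithm I′, introduce the following elements of $L^2(\Omega)^{M_c}$:
$$a^n=(\lambda\operatorname{div}q_j^n)_j,\qquad B_\delta p=(\lambda\operatorname{div}(\theta_jp))_j.$$

**Lemma 3.6.** *For Algorithm I′ and every $p\in K$,*

$$\|a^{n+1}-B_\delta p\|^2-\|a^n-B_\delta p\|^2\le\alpha\big(D(p)-D(p^n)\big)+2\big(D(p^n)-D(p^{n+1})\big).\tag{3.9}$$

*Proof.* Put $h_j=\lambda\operatorname{div}e_j^n$ and $b=B_\delta p$, so that $a^{n+1}=a^n+\alpha h$. Testing the $j$th optimality condition with $\theta_jp$ and with $q_j^n$ gives
$$(h_j,a_j^n+h_j-b_j)\le(u^n,a_j^n+h_j-b_j),\qquad\|h_j\|^2\le(u^n,h_j).$$
The left side of (3.9) is at most $2\alpha(h,a^n+h-b)$. It is therefore at most
$$2\alpha\sum_j(u^n,h_j)+2\alpha\big(u^n,\lambda\operatorname{div}(p^n-p)\big).$$
Since $(u^n,h_j)\le2(u^n,h_j)-\|h_j\|^2=\Delta_j^n$, the first term is bounded by means of (3.8). The second is at most $\alpha(D(p)-D(p^n))$ by convexity. ∎

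**Lemma 3.7.** *Let $\delta\to0$ and $q_j^\delta\in K_j$. Set $p_\delta=\sum_jq_j^\delta$ and $a_\delta=(\lambda\operatorname{div}q_j^\delta)_j$. Suppose that $D(p_\delta)$ and $\delta\|a_\delta\|^2$ are bounded and that $\gamma p_\delta\rightharpoonup\bar\phi$. Then, for all $p,\hat p\in C_c^\infty(\Omega)^d$,*

$$\delta(B_\delta p,B_\delta\hat p)\to2\lambda^2\langle\gamma p,\gamma\hat p\rangle,\qquad\delta(a_\delta,B_\delta p)\to2\lambda^2\langle\bar\phi,\gamma p\rangle,\tag{3.10}$$

$$\liminf\delta\|a_\delta-B_\delta p\|^2\ge2\lambda^2\|\bar\phi-\gamma p\|_\Gamma^2.\tag{3.11}$$

*Proof.* We have $\operatorname{div}(\theta_jp)=\nabla\theta_j\cdot p+O(1)$. The gradients are $O(1/\delta)$ and are supported in the strips of width $\delta$. Outside the intersections of the strips, which have measure $O(\delta^2)$, the two nonzero gradients are $\pm\nu/\delta$. This proves the first limit.

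For the second limit, first take $p=\tilde\chi\nu$ for a test function $\chi$. Since $\delta\|a_\delta\|=O(\sqrt\delta)$,
$$\delta(a_\delta,B_\delta p)=\lambda^2\int_{|s|<\delta/2}\tilde\chi\,(\operatorname{div}q_+^\delta-\operatorname{div}q_-^\delta)+O(\sqrt\delta).$$
On $\operatorname{supp}\tilde\chi$, the field $q_+^\delta$ is zero for $s<-\delta/2$ and equals $p_\delta$ for $s>\delta/2$. Using $\int_\Omega\operatorname{div}(\tilde\chi q_+^\delta)=0$ and (2.1), we obtain
$$\int_{|s|<\delta/2}\tilde\chi\operatorname{div}q_+^\delta=-\int_{s>\delta/2}\operatorname{div}(\tilde\chi p_\delta)+O(\delta)=\langle\gamma p_\delta,\chi\rangle+O(\sqrt\delta).$$
The same identity holds for $q_-^\delta$ with the opposite sign. This proves the second limit for finite sums of fields $\tilde\chi\nu$. Their fluxes are dense in $L^2(\Gamma)$, so the first limit and the bound on $\delta\|a_\delta\|^2$ extend it to every $p$.

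Finally,
$$\delta\|a_\delta-B_\delta p\|^2\ge2\delta(a_\delta-B_\delta p,B_\delta\hat p)-\delta\|B_\delta\hat p\|^2.$$
Passing to the limit and taking the supremum over $\hat p$ gives (3.11). ∎

The next lemma is the key estimate for Algorithm III. A fixed Robin parameter would produce a squared $L^2$ distance on its right-hand side. The resets replace this by an $L^1$ distance.

**Lemma 3.8.** *For each stage $\ell$ of Algorithm III and every $v'\in\mathcal V$,*

$$\Phi(v^{\ell+1})+\mu\|v^{\ell+1}-v^\ell\|_{1,\Gamma}\le\Phi(v')+(\mu+\varepsilon)\|v'-v^\ell\|_{1,\Gamma}+\eta/5.\tag{3.12}$$

*Proof.* Write $v=v^\ell$ and $x'=v'-v$, so that $|x'|\le\omega$.

*Step I: one sweep.* Let $z_i$ and $\tau$ be the values at the start of sweep $k$. Put $h_i^k=w_i^k-v-x^k$, and let $\hat z_i=z_i+h_i^k$ be the value before any reset. The optimality conditions for (2.8) and (2.7) are
$$\sigma_i:=\frac{x^k-\hat z_i}\tau\in\partial\Phi_i(w_i^k),\qquad\sum_\pm\frac{z_\pm-x^k}\tau\in\mu\,\partial|\cdot|(x^k).$$
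The two subgradient inequalities add up to

$$\begin{aligned}\sum_i\Phi_i(w_i^k)+\mu\|x^k\|_{1,\Gamma}-\Phi(v')-\mu\|x'\|_{1,\Gamma}&\le\int_\Gamma\sum_\pm\frac{h_\pm^k(x'-\hat z_\pm)}\tau\\&\le\int_\Gamma\sum_\pm\Big(\frac{h_\pm^kx'}\tau-\frac{\hat z_\pm^2-z_\pm^2}{2\tau}\Big).\end{aligned}\tag{3.13}$$

The Lipschitz property of $\Phi_i$ implies $|\sigma_i|\le\lambda$. At the start of a sweep, $|z_\pm|\le4\lambda\tau$, and hence $|x^k|\le4\lambda\tau$. Therefore

$$|\hat z_\pm|=|x^k-\tau\sigma_\pm|\le5\lambda\tau.\tag{3.14}$$

*Step II: averaging.* Fix a point of $\Gamma$. The resets at this point divide the sweeps into epochs $e=0,\dots,E$, with $\tau=\tau_e=2^e\tau_0$ in epoch $e$. Each epoch starts from $z_\pm=0$. Let $Z_{e,\pm}$ be its final values before any reset. The last epoch may be empty, in which case $Z_{E,\pm}=0$. The increments $h_\pm^k$ in epoch $e$ sum to $Z_{e,\pm}$.

Let $\bar x=\frac1m\sum_kx^k$. Convexity and the Lipschitz property give
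$$\Phi_i(v+\bar x)\le\frac1m\sum_k\Phi_i(w_i^k)+\frac\lambda m\int_{\Gamma_i}\Big|\sum_kh_i^k\Big|.$$
Now sum (3.13) over $k$, and telescope under the integral within each epoch. We obtain

$$\Phi(v+\bar x)+\mu\|\bar x\|_{1,\Gamma}-\Phi(v')-\mu\|x'\|_{1,\Gamma}\le\frac1m\int_\Gamma R,\tag{3.15}$$

where
$$R=\sum_{e=0}^E\sum_\pm\Big(\frac{Z_{e,\pm}x'}{\tau_e}+\lambda|Z_{e,\pm}|-\frac{Z_{e,\pm}^2}{2\tau_e}\Big).$$

*Step III: a pointwise bound.* By (3.14), the terms containing $x'$ contribute at most $10\lambda|x'|$ per epoch. The expression $\lambda|Z|-Z^2/(2\tau_e)$ is always at most $\lambda^2\tau_e/2$. It is at most $-4\lambda^2\tau_e$ when $|Z|>4\lambda\tau_e$, and this happens on at least one side in every epoch $e<E$. Since $\tau_E=\tau_0+\sum_{e<E}\tau_e$, it follows that
$$R\le10\lambda|x'|+\lambda^2\tau_0+\sum_{e<E}\Big(10\lambda|x'|-\frac52\lambda^2\tau_e\Big).$$
A term of the last sum can be positive only if $\lambda\tau_e<4\omega$, that is, if $e\le S+1$. Thus
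$$R\le10(S+3)\lambda|x'|+2^{-S}\lambda\omega.$$
Insert this into (3.15). Truncation to $[0,\omega]$ increases neither $\Phi$ nor the distance to $v$, so (3.12) follows. ∎

**Lemma 3.9.** *The final interface function of Algorithm III satisfies*

$$\Phi(v^S)\le\Phi(v')+\beta\lambda\|v'-v^S\|_{1,\Gamma}+\eta\qquad\text{for all }v'\in\mathcal V.\tag{3.16}$$

*Proof.* Define
$$G_\ell=\sup_{v'\in\mathcal V}\big\{\Phi(v^\ell)-\Phi(v')-3\ell\varepsilon\|v'-v^\ell\|_{1,\Gamma}\big\},\qquad L_\ell=\|v^{\ell+1}-v^\ell\|_{1,\Gamma}.$$
Taking $v'=v^\ell$ in (3.12) gives
$$(3\ell+2)\varepsilon L_\ell\le\Phi(v^\ell)-\Phi(v^{\ell+1})+\eta/5\le G_\ell+3\ell\varepsilon L_\ell+\eta/5.$$
Hence $2\varepsilon L_\ell\le G_\ell+\eta/5$.

For general $v'$, use the triangle inequality in (3.12) and note that $\mu+\varepsilon=3(\ell+1)\varepsilon$. This gives
$$G_{\ell+1}\le\varepsilon L_\ell+\eta/5\le\tfrac12G_\ell+\tfrac3{10}\eta.$$
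The Lipschitz property implies $G_0\le2\lambda\omega|\Gamma|$. Therefore $G_S\le2^{-S}G_0+\frac35\eta\le\eta$. Since $3S\varepsilon=\beta\lambda$, this is (3.16). ∎

### 3.3. Proof of Theorem 3.1

The upper bound follows the argument of [9], keeping track of the support of $\nabla\theta_j$. Let $\zeta^n=D(p^n)-D(p^*)$. Then $\|u^n-u^*\|^2\le\zeta^n\le\|g\|^2$. The strips have total measure at most $\delta|\Gamma|$, so
$$\sum_j|\theta_j(p^n-p^*)|_*^2\le A^2:=2\|g\|^2+C_d\lambda^2|\Gamma|/\delta.$$
Put $X_n=(\zeta^n-\zeta^{n+1})/\alpha$. Local optimality, (3.7), and (3.8) imply
$$D'(r_j^n)\big(\theta_j(p^n-p^*)\big)\le-D'(r_j^n)e_j^n\le\Delta_j^n,\qquad|r_j^n-p^n|_*\le\sqrt{M_cX_n}.$$
Consequently,
$$\zeta^n\le\sum_jD'(p^n)\big(\theta_j(p^n-p^*)\big)\le X_n+2M_cA\sqrt{X_n}.$$
Since $X_n\le A^2/\alpha$, we get $(\zeta^n)^2\le C(d,\alpha)A^2(\zeta^n-\zeta^{n+1})$. As long as $\zeta^{n+1}>0$, this gives $1/\zeta^{n+1}-1/\zeta^n\ge1/(CA^2)$, which proves (3.1).

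If $n\delta\to0$, Lemma 3.5 and the bound $|\gamma p^n|\le1$ give $\gamma p^n\rightharpoonup0$. By (2.3), $\liminf\|u^n\|\ge\|U(0)\|$, and (3.2) follows. The last assertion follows from $\|U(0)\|^2-\|u^*\|^2\ge\|U(0)-u^*\|^2$, a consequence of the optimality of $p^*$. ∎

### 3.4. Proof of Theorem 3.2

We compare the iterates with smooth test curves, in the spirit of the convergence theory for convex gradient flows [5]. Set $t_k=k\alpha\delta/2$, and let $f_\delta(t)=\frac12D(p^k)$ for $t\in[t_k,t_{k+1})$.

*Step I: compactness.* By Lemma 3.5 and the Arzelà–Ascoli argument, every sequence $\delta\to0$ has a subsequence with the following property. There is a weakly continuous curve $\bar\phi$ such that $\gamma p^k\rightharpoonup\bar\phi(t)$ whenever $t_k\to t$. By (2.3),

$$F(\bar\phi(t))\le\liminf f_\delta(t).\tag{3.17}$$

Summing (3.9) with $p=0$ shows that $\delta\|a^k\|^2$ is bounded on bounded time intervals. Hence Lemma 3.7 applies.

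*Step II: test curves.* Every $p\in K$ is a limit in $H(\operatorname{div};\Omega)$ of fields in $K\cap C_c^\infty(\Omega)^d$. To see this, extend $p$ by zero, contract its support toward the center of $\Omega$, and mollify. The fluxes converge weakly. By Mazur's lemma, we may pass to convex combinations whose fluxes converge strongly in $L^2(\Gamma)$.

Fix $T>0$. At the nodes of a fine partition of $[0,T]$, approximate minimizers for $F(\phi(t))$ in this way, and interpolate linearly in time. By the convexity of $D$ and the continuity of $F(\phi(t))$, we obtain a sequence of piecewise linear curves $P:[0,T]\to K\cap C_c^\infty(\Omega)^d$ such that

$$\psi:=\gamma P\to\phi\ \text{ in }H^1(0,T;L^2(\Gamma)),\qquad\limsup\int_0^T\tfrac12D(P)\le\int_0^TF(\phi).\tag{3.18}$$

*Step III: passage to the limit.* Fix one such curve. Apply (3.9) with $p=P(t_k)$, and add the identity
$$\|a^{k+1}-B_\delta P(t_{k+1})\|^2-\|a^{k+1}-B_\delta P(t_k)\|^2=-2\int_{t_k}^{t_{k+1}}(B_\delta P',a^{k+1}-B_\delta P)\,dt.$$
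Multiply by $\delta/4$ and sum over $t_{k+1}\le T$. The last term of (3.9) contributes at most $\delta\|g\|^2/2$. Lemma 3.7 and dominated convergence yield
$$\frac{\lambda^2}2\|\bar\phi(T)-\psi(T)\|_\Gamma^2+\limsup_{\delta\to0}\int_0^Tf_\delta\le\frac{\lambda^2}2\|\psi(0)\|_\Gamma^2+\int_0^T\Big(\tfrac12D(P)-\lambda^2\langle\psi',\bar\phi-\psi\rangle\Big).$$
Now use (3.18), then (3.3), and then (3.17) with Fatou's lemma:
$$\begin{aligned}\frac{\lambda^2}2\|\bar\phi(T)-\phi(T)\|_\Gamma^2+\limsup\int_0^Tf_\delta&\le\int_0^T\big(F(\phi)-\lambda^2\langle\phi',\bar\phi-\phi\rangle\big)\\&\le\int_0^TF(\bar\phi)\le\liminf\int_0^Tf_\delta.\end{aligned}$$
Since $T$ is arbitrary, $\bar\phi=\phi$ and $\int_0^Tf_\delta\to\int_0^TF(\phi)$ for all $T$. These limits do not depend on the subsequence.

*Step IV: strong convergence.* The functions $f_\delta$ are nonincreasing and $F(\phi)$ is continuous. Hence $f_\delta\to F(\phi)$ locally uniformly on $(0,\infty)$. If $t_n\to t>0$, every weak limit of $p^n$ therefore minimizes (2.2) with flux $\phi(t)$. Thus $u^n\rightharpoonup U(\phi(t))$ and $\|u^n\|\to\|U(\phi(t))\|$, which together give strong convergence. ∎

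### 3.5. Convergence of Algorithm III

*Proof of Theorem 3.3.* Write $v=v^S$, $u=u[v]$, and $G=\Phi(v)-J(u^*)$. By (2.6) and (3.16),

$$\tfrac12\|u-u^*\|^2\le J(u)-J(u^*)\le G\le\beta\lambda\|v-v^*\|_{1,\Gamma}+\eta.\tag{3.19}$$

Since $|v-v^*|\le\omega$, this proves (3.5).

*Step I: the $L^1$ estimate.* Let $T$ be truncation to $[-\kappa,\kappa]$, where $\kappa>0$. Put $y=u^*-u$ and
$$u'=u+T(y),\quad u''=u^*-T(y),\quad v'=v+T(v^*-v),\quad v''=v^*-T(v^*-v).$$
Then $v'\in\mathcal V$. On each cell,
$$|Du'|(Q_i)+|Du''|(Q_i)\le|Du|(Q_i)+|Du^*|(Q_i).$$
For smooth functions, this holds because the two gradients are either kept or exchanged at almost every point. The general case follows by strict approximation and lower semicontinuity.

On $\Gamma_i$, the numbers $u_i'-v'$ and $u_i''-v''$ are convex combinations of $u_i-v$ and $u_i^*-v^*$ with complementary weights. This is because $T$ is nondecreasing and $1$-Lipschitz. Hence the boundary terms satisfy the corresponding inequality. Expanding the quadratic terms, we find
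$$\mathcal J(u',v')+\mathcal J(u'',v'')\le\Phi(v)+J(u^*)-\int_\Omega T(y)\big(y-T(y)\big).$$
By (2.6), $\mathcal J(u'',v'')\ge J(u^*)+\frac12\|T(y)\|^2$. It follows that
$$\Phi(v)-\Phi(v')\ge\int_\Omega\Big(yT(y)-\tfrac12T(y)^2\Big)\ge\kappa\|y\|_{L^1(\Omega)}-\tfrac12\kappa^2|\Omega|.$$
By (3.16), the left side is at most $\beta\lambda\kappa|\Gamma|+\eta$. The choice $\kappa=\sqrt{2\eta/|\Omega|}$ gives (3.4).

*Step II: the variation near $\Gamma$.* Let $\vartheta=\max(1-\operatorname{dist}(\cdot,\Gamma)/\rho,0)$, and set
$$V=\sum_i\Big(\int_{Q_i}\vartheta\,|Du|+\int_{\Gamma_i}|u_i-v|\Big),\qquad W=|Du^*|(\Gamma_\rho),\qquad N=\|y\|_{L^1(\Gamma_\rho)}.$$
Consider $\tilde u=(1-\vartheta)u+\vartheta u^*$. Since $\vartheta=1$ on $\Gamma$, the product rule gives
$$|D\tilde u|(\Omega)\le\sum_i\int_{Q_i}(1-\vartheta)|Du|+W+N/\rho.$$
All the images involved take values in $[0,\omega]$. So the fidelity term of $\tilde u$ exceeds that of $u$ by at most $\omega N$. The inequality $J(u^*)\le J(\tilde u)$ now implies

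$$\lambda V\le G+\lambda W+(\lambda/\rho+\omega)N.\tag{3.20}$$

*Step III: the trace.* To each face, attach the open slab $\Sigma$ of thickness $\rho/2$ in its $+$ cell. Integration along normal segments gives
$$\int_{\rm face}|y_+|\le\frac2\rho\int_\Sigma|y|+|Dy|(\Sigma).$$
Each point belongs to at most $d$ slabs, and $\vartheta\ge\frac12$ on every slab. Since $|v-v^*|\le|v-u_+|+|y_+|$, we obtain
$$\|v-v^*\|_{1,\Gamma}\le2dV+dW+2dN/\rho.$$
The set $\Gamma_\rho$ has measure at most $2\rho|\Gamma|$, so (3.19) gives $N\le2\sqrt{\rho|\Gamma|G}$. Combining these bounds with (3.19) and (3.20) yields
$$G\le2d\beta G+3d\beta\lambda W+4d\beta(2\lambda+\omega\rho)\sqrt{|\Gamma|G/\rho}+\eta.$$
The first term on the right is at most $G/2$. The third is at most
$$G/4+16d^2\beta^2(2\lambda+\omega\rho)^2|\Gamma|/\rho.$$
Rearranging proves (3.6). ∎

*Proof of Corollary 3.4.* We have $\beta=O(n^{-1}\log^3n)$ and $\eta=O(n^{-4}\log^4n)$. The first assertion follows from (3.4) and (3.5).

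The projection of $|Du^*|$ onto each coordinate axis is a finite measure. Its Hardy–Littlewood maximal function is therefore finite almost everywhere. If the cuts avoid the $d$ exceptional sets, then $|Du^*|(\Gamma_\rho)\le C\rho$ for all $\rho>0$. For large $n$, take $\rho=H\sqrt\beta$ in (3.6). The energy error is then $O(\beta^{3/2}+\eta)$, and (2.6) gives the $L^2$ bound. ∎

## 4. A lower bound

Call a method *$n$-local* if its output on a cell depends on $g$ only through the cells reachable in at most $n$ steps between touching cells. The method may know $\lambda$, $\omega$, and the partition. Its computations and messages are otherwise unrestricted. Algorithm III with $n$ sweeps is $n$-local.

**Proposition 4.1.** *Let $n\ge1$ and $\omega=6\lambda$. Partition $\Omega=(0,1)^d$ into cubes of side $1/(4n)$. For every deterministic $n$-local method, there is an image $0\le g\le\omega$ for which the output $u$ satisfies*
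$$\|u-u^*\|_{L^1(\Omega)}\ge\frac{\lambda|\Gamma|}{24dn},\qquad\|u-u^*\|^2\ge\frac{\lambda\omega|\Gamma|}{216dn}.$$

*Proof.* For $g=0$, the solution is $u^*=0$.

For $g=6\lambda\mathbf 1_{\{x_1<1/4\}}$, take the field $p$ in the $x_1$ direction that rises linearly from $0$ to $1$ on $[0,\frac14]$ and falls linearly to $0$ on $[\frac14,1]$. The function $\hat u=g-\lambda\operatorname{div}p$ equals $2\lambda$ for $x_1<\frac14$ and $4\lambda/3$ elsewhere. Moreover, $\int\hat u\operatorname{div}p=|D\hat u|(\Omega)$. Hence $\hat u$ is the ROF solution.

The method returns the same output for both images on $\{x_1>\frac34\}$, a set of measure $\frac14$. For one of the images, the $L^1$ error on this set is at least $\lambda/6$. Its squared $L^2$ error is then at least $\lambda^2/9$. Since $|\Gamma|\le4dn$, the result follows. ∎

Thus the factor $1/n$ in (3.4) and (3.5) cannot be improved uniformly over partitions. The proposition makes no claim about a fixed partition as $n\to\infty$.

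## 5. Conclusion

The loss of speed in the algorithms of [9] as $\delta\to0$ is intrinsic to those algorithms, because the overlap acts as a time step for the interface flux. The ROF model itself does not require an overlap. For bounded images and Cartesian partitions, a pointwise adaptive Robin iteration converges in function space with the rates of Theorem 3.3.

Several questions remain open. We identified the limit dynamics only for Algorithm I′; for Algorithms I and II we determined the time scale alone. We do not know whether the energy exponent $3/2$ in Corollary 3.4 can be raised to $2$. The analysis assumes exact subdomain solves, the constants have not been optimized, and no numerical experiments are reported.
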